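# The Least Gain of a Spectral Boundary Observer for Counter-Flow Heat Exchangers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the constant-coefficient model of a counter-flow heat exchanger, observed through the outlet temperature of the cold fluid. A spectral observer reaches a prescribed decay rate $\lambda_o$ with a gain built from the $q$ modes that decay no faster than this rate. We ask how large such a gain must be in $L^2$, and whether it helps to use the $N>q$ slowest modes. As $\lambda_o\to\infty$, we prove that the least gain built from $q$ modes has exact order $\sqrt q$, which is exponential in $\lambda_o$. A bounded gain must therefore move eigenvalues that are already fast enough. For any fixed gain budget above the norm of the finite-time gain, the number of slowest modes needed is asymptotic to $q\ln q/(\pi\beta)$, where $\beta=1.875\ldots$ is the first positive root of $\cos\beta\cosh\beta=-1$. The main technical result is an asymptotic formula for the least gain, with sharp constant, valid when $\lambda_o$ and $N/q$ both tend to infinity.

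## I. Introduction

Heat exchangers are usually instrumented only at their ends, so their temperature profiles have to be estimated. Monitoring calls for an estimate that converges quickly. It also calls for a moderate observer gain, because the gain multiplies the sensor noise.

The counter-flow exchanger is described by two transport equations with opposite velocities, coupled by the heat flux. In this article, we study the trade-off between convergence rate, gain, and number of modes for this model.

Two methods provide arbitrary convergence rates. Backstepping gives finite-time convergence for $2\times2$ hyperbolic systems [3], through kernel equations that can be solved explicitly for constant coefficients [4]. The spectral observer of Belhadjoudja, Maghenem and Witrant [1], which builds on [2], avoids kernel equations by relocating the finitely many slow eigenvalues. However, [1] does not estimate the resulting gain. Modal approximations of backstepping gains are analyzed in [5] when the target dynamics has a Riesz basis of eigenvectors, which excludes a finite-time target. Completeness theorems for first-order systems with degenerate boundary conditions [6] do not say how many modes a given rate requires. Gains that remain bounded as the observer order grows are used in [7], for parabolic systems. In finite dimension, the conditioning of pole placement is studied in [8], and the optimal overshoot under unconstrained gains in [9]. To our knowledge, the least gain of a spectral observer for the heat exchanger has not been studied.

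In this paper, we determine it for large rates $\lambda_o$. There is exactly one gain $\kappa_*$ that gives finite-time convergence. Suppose that $q$ eigenvalues have real part at least $-\lambda_o$, and that the $N$ slowest eigenvalues may be moved. When $\lambda_o\to\infty$ and $N/q\to\infty$, we show that the least squared $L^2$ norm of a gain achieving the rate $\lambda_o$ is asymptotic to

$$|\kappa_*|^2+\frac{e^6u_2}{\tau}\,q\Big(\frac Nq\Big)^5e^{-\pi\beta N/q}.$$

Here, $u_2$ is the cold velocity, $\tau$ is the sum of the two transit times, and $\beta$ is the constant that gives the fundamental frequency of a cantilever beam. For the choice $N=q$ of [1], we show that the least norm has order $\sqrt q$, and we give a pole placement attaining this order. Riccati gains, used in the simulations of [1], have norm at least $q^{2-o(1)}$.

Our tools are classical. Lemma 1 is a canonical form in the spirit of Russell [10], and Lemma 2 uses the standard root analysis of retarded equations [11]. The constant $\beta$ comes from an interpolation problem of the type solved by Sarason [12] and by Foias, Tannenbaum and Zames [13]. We combine its extremal function with Carleman's quenching functions [14] and a Hermite–Biehler inequality [15]. The new results are Theorems 1 and 2, Corollary 1, and Proposition 1.

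Section II formulates the problem. Section III states the results, Section IV applies them to the example of [1], and Section V concludes. The proofs are in the Appendix.

*Notations.* We let $\mathcal H:=L^2([0,1];\mathbb C^2)$. For $g\in L^2(0,1)$, we write $\hat g(\zeta):=\int_0^1g(\theta)e^{-\zeta\theta}d\theta$. The letters $c,C$ denote positive constants that do not depend on $\lambda_o$ or $N$ and may change from line to line. We write $a\asymp a'$ if $ca'\le a\le Ca'$. Indicator functions are denoted by $\mathbf 1$.

## II. Problem Formulation

### A. System Description

As in [1], the hot and cold temperatures satisfy

$$\begin{aligned}\partial_tT^h&=-u_1\partial_xT^h-c_1(T^h-T^c),\\ \partial_tT^c&=u_2\partial_xT^c+c_2(T^h-T^c),\end{aligned}\tag{1}$$

for $x\in[0,1]$, with constants $u_i,c_i>0$. The inlet temperatures $T^h(0,t)$ and $T^c(1,t)$ are known, and $T^c(0,t)$ is measured.

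The observer is a copy of (1), to which the output error multiplied by a gain $\kappa\in\mathcal H$ is added. The observation error obeys

$$\dot{\tilde T}=(\mathcal A-\kappa\mathcal C)\tilde T.\tag{2}$$

Here, $\mathcal A$ is the operator on the right-hand side of (1), defined on the $H^1$ functions $f=[f^h\ f^c]^\top$ with $f^h(0)=f^c(1)=0$, and $\mathcal Cf:=f^c(0)$.

### B. Objective

Given $\lambda_o>0$, the gain must ensure the following property.

**Property 1.** There exists $M\ge1$ such that every solution of (2) satisfies $|\tilde T(t)|_{\mathcal H}\le Me^{-\lambda_ot}|\tilde T(0)|_{\mathcal H}$ for all $t\ge0$. $\bullet$

For $\mu\ge\lambda_o$, let $\mathcal V_\mu$ be the sum of the generalized eigenspaces of $\mathcal A$ for the eigenvalues with real part at least $-\mu$. We set

$$q:=\dim\mathcal V_{\lambda_o},\qquad N:=\dim\mathcal V_\mu .$$

The design in [1] takes $\kappa\in\mathcal V_{\lambda_o}$. Our objective is to evaluate

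$$\Gamma(\lambda_o,\mu):=\inf\{|\kappa|_{\mathcal H}:\ \kappa\in\mathcal V_\mu\text{ and Property 1 holds}\},$$

which is nonincreasing in $\mu$.

## III. Main Results

### A. Spectral Gains vs the Finite-Time Gain

We introduce

$$\tau:=\frac1{u_1}+\frac1{u_2},\qquad\alpha:=\frac1{\tau u_2},\qquad a_i:=\frac{c_i}{u_i},\qquad b:=\sqrt{a_1a_2},$$

and replace the Laplace variable $s$ by $\zeta:=\tau s+a_1+a_2$. We also let

$$\ell:=\tau\lambda_o-a_1-a_2,\qquad\omega:=be^{\ell/2},$$

so that the line $\operatorname{Re}s=-\lambda_o$ becomes $\operatorname{Re}\zeta=-\ell$. Finally, $\mathcal G$ is the space of functions on $(0,1)$ that are $L^2$ on $(0,\alpha)$, are $H^1$ on $(\alpha,1)$, and vanish at $1$.

The first lemma, proved in Appendix B, parametrizes all gains.

**Lemma 1.** There exist an isomorphism $\mathcal T:\mathcal H\to\mathcal G$ and a smooth real gain $\kappa_*\ne0$ such that, for every $\kappa\in\mathcal H$, the function

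$$D_\kappa:=1+\hat g,\qquad g:=\mathcal T(\kappa-\kappa_*),$$

has the following properties.

1. The spectrum of $\mathcal A-\kappa\mathcal C$ consists of eigenvalues and corresponds to the zeros of $D_\kappa$. Moreover, $D_\kappa/D_0=1+\mathcal C(s-\mathcal A)^{-1}\kappa$.
2. $\mathcal A-\kappa\mathcal C$ generates a strongly continuous semigroup. Property 1 holds if $D_\kappa$ has no zero in $\operatorname{Re}\zeta\ge-\ell$, and only if it has no zero in $\operatorname{Re}\zeta>-\ell$.
3. $\kappa_*$ is the unique gain with empty spectrum, and the unique gain for which all solutions of (2) vanish after a finite time. $\square$

Thus, any finite-time design of the form (2), by backstepping or otherwise, produces $\kappa_*$. This is also the only gain excluded by the nonempty-spectrum assumption in [1, Theorem 1].

The second lemma, proved in Appendix C, identifies the spectral gains.

**Lemma 2.** The zeros of $D_0$, with multiplicities, can be listed as $(\zeta_j)_{j\in\mathbb Z}$ so that, for large $j$, $\zeta_{-j}=\bar\zeta_j$ and

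$$\operatorname{Im}\zeta_j=(2j+1)\pi+O\Big(\frac{\ln j}j\Big),\qquad\operatorname{Re}\zeta_j=-2\ln\frac{(2j+1)\pi}b+O\Big(\frac{\ln^2j}{j^2}\Big).\tag{3}$$

For large $\mu$, the space $\mathcal V_\mu$ corresponds to the indices $|j|\le n$, where $N=2n+1$. In particular, $q=\omega/\pi+O(1)$. With $Q(\zeta):=\prod_{|j|\le n}(\zeta-\zeta_j)$, the following are equivalent for $\kappa\in\mathcal H$.

1. $\kappa\in\mathcal V_\mu$.
2. $D_\kappa=D_0P/Q$ for a monic polynomial $P$ of degree $N$.
3. $D_\kappa(\zeta_j)=0$ for all $|j|>n$.

Every such $P$ is obtained from exactly one gain, which is real if $P$ is real. $\square$

In other words, $\mathcal V_\mu$ is the set of all $L^2$ gains that move only the $N$ slowest eigenvalues.

### B. The Least Gain and the Number of Modes

Let $\beta=1.8751\ldots$ be the first positive root of $\cos\beta\cosh\beta=-1$, and define

$$\Delta:=e^3\sqrt{\frac{u_2\,q}\tau}\,\Big(\frac Nq\Big)^{5/2}\exp\Big(-\frac{\pi\beta N}{2q}\Big).$$

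Let $\Gamma_*$ be defined as $\Gamma$, with $|\kappa-\kappa_*|_{\mathcal H}$ in place of $|\kappa|_{\mathcal H}$. Our main result is proved in Appendix D.

**Theorem 1.** Let $\lambda_o\to\infty$, and let $\mu$ vary so that $N/q\to\infty$. Then

$$\Gamma^2=(1+o(1))\big(|\kappa_*|_{\mathcal H}^2+\Delta^2\big).\tag{4}$$

If moreover $N\le\frac3{2\pi\beta}\,q\ln q$, then

$$\Gamma_*=(1+o(1))\Delta,\tag{5}$$

while $\Gamma_*\to0$ for larger $N$. The same statements hold if only real gains are allowed. $\square$

This determines the number of modes that a gain budget requires, up to $o(q)$.

**Corollary 1.** Fix $R>|\kappa_*|_{\mathcal H}$. As $\lambda_o\to\infty$, the least $N$ for which some $\kappa\in\mathcal V_\mu$ with $|\kappa|_{\mathcal H}\le R$ ensures Property 1 is

$$\frac q{\pi\beta}\left(\ln q+5\ln\ln q+\ln\frac{e^6u_2}{\tau(\pi\beta)^5\big(R^2-|\kappa_*|_{\mathcal H}^2\big)}+o(1)\right).\qquad\square$$

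Indeed, if $\pi\beta N/q-\ln q-5\ln\ln q$ tends to $y\in\mathbb R$, then $\Delta^2\to e^{6-y}u_2/(\tau(\pi\beta)^5)$. The corollary follows from (4) and the monotonicity of $\Gamma$, since $N$ takes all large odd values.

**Remark 1.** The proof suggests the following interpretation. The gains we construct are $\kappa_*$ with its modal coefficients weighted by a filter $G(z)$, where $z\approx-\zeta/\omega$. The rate constraint reads $|1-G(z)|\le|z|^2$ on $\operatorname{Re}z\ge0$, and $\beta$ is the longest pure delay that such a filter can contain. This delay is then traded for attenuation beyond the $N$-th mode, which produces the factor $e^{-\pi\beta N/(2q)}$. $\bullet$

### C. Design of the Gain with $q$ Modes

The next result, proved in Appendix E, covers every $N\ge q$, including the choice made in [1].

**Theorem 2.** There exists $\bar\lambda$ such that $\Gamma\asymp1+\Delta$, uniformly for $\mu\ge\lambda_o\ge\bar\lambda$. In particular,

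$$\Gamma(\lambda_o,\lambda_o)\asymp\sqrt q\asymp e^{\tau\lambda_o/4}.$$

With $q=2n+1$, this order is attained by the real gain in $\mathcal V_{\lambda_o}$ whose polynomial $P$ has the roots

$$\eta_j:=\operatorname{Re}\zeta_{n+1}+i\,\frac j{n+1}\operatorname{Im}\zeta_{n+1},\qquad|j|\le n.\tag{6}$$

$\square$

The rule (6) spreads the $q$ eigenvalues evenly along the segment joining the first untouched conjugate pair.

Riccati designs are much more expensive. Let $\mathsf A$ and $\mathsf C$ be the matrices of $\mathcal A+\lambda_o$ and $\mathcal C$ in a basis of $\mathcal V_\mu$. A *Riccati gain* is a gain in $\mathcal V_\mu$ with coordinates $\mathsf K=\mathsf P\mathsf C^*$, where $\mathsf P$ is Hermitian, $\mathsf A-\mathsf{KC}$ is Hurwitz, and

$$\mathsf{AP}+\mathsf{PA}^*-\mathsf{PC}^*\mathsf{CP}+\mathsf Q=0$$

for some weight $\mathsf Q\ge0$. The following is proved in Appendix F.

**Proposition 1.** As $\lambda_o\to\infty$, every Riccati gain satisfies $|\kappa|_{\mathcal H}\ge q^{2-o(1)}$, uniformly in $\mu\ge\lambda_o$ and $\mathsf Q$. $\square$

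## IV. Illustrative Example

Take $u_1=u_2=c_1=c_2=1$, as in [1]. Then $\tau=2$, $b=1$, and $q=e^{\lambda_o-1}/\pi+O(1)$. As $\lambda_o\to\infty$, our results give the following comparison.

| Design | Number of modes | Norm of the gain |
|---|---|---|
| Riccati | any $N\ge q$ | at least $e^{(2-o(1))\lambda_o}$ |
| Placement (6) | $q$ | $\asymp e^{\lambda_o/2}$, the optimal order |
| Fixed budget $R$ above the norm of $\kappa_*$ | $(0.1697\ldots+o(1))\,\lambda_o\,q$ | at most $R$ |

For large $N/q$, each further block of $q$ modes divides $\Delta$ by about $e^{\pi\beta/2}\approx19$. These statements are asymptotic, and we do not claim that they are accurate at the rates $\lambda_o\in\{3,5\}$ simulated in [1].

## V. Conclusion and Research Perspectives

At high rates, moving only the slow eigenvalues of the heat exchanger forces an exponentially large gain. The gain can be kept bounded, and made to converge to the finite-time gain, once slightly more than $q\ln q/(\pi\beta)$ of the slowest modes are used.

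Three questions remain open. The first is the exact constant in Theorem 2 when $N/q$ stays bounded. The second is whether fewer modes suffice if they need not be the slowest ones. The third is the extension to variable coefficients and to networks of exchangers.

## Appendix

### A. Useful results

For $g\in L^2(0,1)$, $\hat g$ tends to zero at infinity in every half-plane $\operatorname{Re}\zeta\ge\mathrm{const}$. Hence $1+\hat g$ is bounded away from zero in any such half-plane where it does not vanish.

**Lemma 3.** If $\ell>0$ and $D=1+\hat g$ has no zero in $\operatorname{Re}\zeta>-\ell$, then

$$|D(-3\ell+iy)|\le e^{2\ell}|D(\ell+iy)|\qquad\forall y\in\mathbb R.$$

*Proof.* For $0<\ell'<\ell$, the function $e^{-\zeta-\ell'}\overline{D(-2\ell'-\bar\zeta)}/D(\zeta)$ is analytic and bounded in $\operatorname{Re}\zeta\ge-\ell'$, with modulus one on the boundary. Its modulus is therefore at most one. Take $\zeta=\ell+iy$ and let $\ell'\to\ell$. ∎

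**Lemma 4.** There exist $d>0$, $\delta_0\in(0,1)$, and an entire function $\Phi$, real on $\mathbb R$, such that

$$e^{\beta z}\Phi(z)=z+d+z^2\Phi(-z).\tag{7}$$

Moreover, $\Phi$ has no zero in $\operatorname{Re}z\ge-\delta_0$, $z\Phi(z)=1+O(1/|z|)$ in $\operatorname{Re}z\ge-1$, and $|\xi\Phi(i\xi)|\le2$ for real $\xi$.

*Proof.* Consider the self-adjoint integral operator on $L^2(0,\beta)$ with kernel $\max(\beta-t-t',0)$. Its square inverts $d^4/dt^4$ with the cantilever conditions $\phi''(0)=\phi'''(0)=\phi(\beta)=\phi'(\beta)=0$. The least eigenvalue of this problem is $1$, by the definition of $\beta$, so the operator has norm one.

Since its kernel is nonnegative, the operator fixes a nonzero function $\phi\ge0$. This function is smooth and nonincreasing, with $\phi''(t)=\phi(\beta-t)$ and $\phi(\beta)=\phi'(\beta)=0$. Normalize $\phi(0)=1$, and set

$$d:=-\phi'(0),\qquad\Phi(z):=\int_0^\beta\phi(t)e^{-zt}dt.$$

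Integrating $\phi''(t)=\phi(\beta-t)$ against $e^{zt}$ gives (7). Also, $z\Phi(z)=1+\int_0^\beta\phi'(t)e^{-zt}dt$, which gives the two estimates. As $-\phi'$ is a probability density and $\Phi(0)>0$, there is no zero in $\operatorname{Re}z\ge0$. There are finitely many in $\operatorname{Re}z\ge-1$, so $\delta_0$ exists. ∎

We next approximate $e^{\pm\beta z}$ on a frequency band $[-\rho,\rho]$. We use the principal branch of $\arctan$, with boundary values on the cuts taken from the right. It satisfies

$$2\operatorname{Re}\arctan w=\arg\big(1-|w|^2+2i\operatorname{Re}w\big).\tag{8}$$

Fix an integer $k\ge10$. The Butterworth polynomial $B_k$ is the real Hurwitz polynomial with $B_k(0)=1$ and $|B_k(ix)|^2=1+x^{2k}$. It has $B_k'(0)=1/\sin(\pi/(2k))$. Define

$$m_\pm(w):=B_k(w)^{\pm3/k}\left(\frac{1+w^2}{(1+w/k+w^2)(1+w/k)}\right)^{10},\qquad d_\pm:=\pm m_\pm'(0),$$

$$M_\pm(z):=m_\pm(w)\exp\big(\pm(\beta\rho-d_\pm)\arctan w\big),\qquad w:=z/\rho.$$

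Finally, let

$$\|f\|_\rho^2:=\frac1{2\pi}\int_{|\xi|>\rho}|f(i\xi)|^2d\xi,\qquad\epsilon_\rho:=\frac{e^3}{\sqrt\pi}\,\rho^{5/2}e^{-\pi\beta\rho/2}.$$

Whenever $M_\pm$ is used, constants may depend on $k$.

**Lemma 5.** For large $\rho$ and real $|\xi|\le\rho$,

$$|M_\pm(i\xi)-e^{\pm i\beta\xi}|\le\frac{C\xi^2}{\rho^{4/3}},\qquad|M_-(i\xi)|\le1,\qquad|M_+(i\xi)|\le1+\frac{2\xi^2}{k\rho^2}.\tag{9}$$

Moreover, there are numbers $I_k^\pm$, independent of $\rho$ and tending to $1$ as $k\to\infty$, such that

$$\|z^2M_-\|_\rho=I_k^-\epsilon_\rho,\qquad\|z^{-4}M_+\|_\rho=\frac{I_k^+}{\pi\rho\,\epsilon_\rho}.\tag{10}$$

*Proof.* For real $x$, we have $|m_\pm(ix)|\le(1+x^{2k})^{\pm3/(2k)}$. On the segment $(-i,i)$, $\arctan w$ is imaginary. This gives the last two bounds in (9).

On that segment, $m_\pm(w)e^{\mp d_\pm\arctan w}=1+O(|w|^2)$, and

$$|e^{\pm\beta\rho(\arctan w-w)}-1|\le C\min(1,\rho|w|^3)\le C\rho^{2/3}|w|^2.$$

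This gives the first bound.

On the cuts, $\operatorname{Re}\arctan w=\pi/2$. Hence (10) holds with

$$(I_k^\pm)^2=e^{\pm(6-\pi d_\pm)}\int_1^\infty\big|x^{\mp3}m_\pm(ix)\big|^2\,\frac{dx}{x^2}.$$

As $k\to\infty$, $d_\pm\to6/\pi$, and the integral tends to $1$ by dominated convergence. ∎

### B. Proof of Lemma 1

Let $p:=\zeta/2$, $\gamma:=a_2-\alpha(a_1+a_2)$, and $m:=(2\alpha-1)p+\gamma$. The equation $(s-\mathcal A)\varphi=f$ reads

$$\varphi'=\begin{bmatrix}m-p&a_1\\-a_2&m+p\end{bmatrix}\varphi+\begin{bmatrix}f^h/u_1\\-f^c/u_2\end{bmatrix}.$$

With $r^2:=p^2-b^2$, its fundamental matrix is

$$Y(x)=e^{mx}\begin{bmatrix}K_-&a_1S\\-a_2S&K_+\end{bmatrix},\qquad S(x):=\frac{\sinh rx}r,\qquad K_\pm:=S'\pm pS.$$

Let $J(y):=J_0(2b\sqrt y)=\sum_{j\ge0}(-b^2y)^j/(j!)^2$. A classical Bessel integral [18, §6.677] gives the first identity below. The second follows by differentiation and integration by parts:

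$$S(x)=\frac12\int_{-x}^xe^{pt}J\Big(\frac{x^2-t^2}4\Big)dt,\qquad K_\pm(x)=e^{\pm px}+\int_{-x}^xe^{pt}\,\frac{x\pm t}4\,J'\Big(\frac{x^2-t^2}4\Big)dt.$$

In particular, $|Y(x)|\le Ce^{C|\operatorname{Re}s|}$.

A solution with $\varphi^h(0)=0$ satisfies $\varphi^c(1)=0$ if and only if

$$e^{-p}K_+(1)\,\varphi^c(0)=\int_0^1e^{-p-mx}\Big(\frac{a_2}{u_1}S(1-x)f^h(x)+\frac1{u_2}K_+(1-x)f^c(x)\Big)dx.$$

Substitute $t=1-2\theta$ on the left and $t=1+(2\alpha-1)x-2\theta$ on the right. The condition becomes $(1+\hat g_0)\varphi^c(0)=\widehat{\mathcal Tf}$, where $g_0(\theta):=(1-\theta)J'(\theta(1-\theta))$ and

$$\begin{aligned}(\mathcal Tf)(\theta):={}&\tau e^{-\gamma\theta/\alpha}f^c(\theta/\alpha)\,\mathbf 1_{\theta<\alpha}\\&+\int_0^{X(\theta)}e^{-\gamma x}\Big(\frac{a_2}{u_1}J(\xi_1\xi_2)f^h(x)+\frac{\xi_2}{u_2}J'(\xi_1\xi_2)f^c(x)\Big)dx.\end{aligned}\tag{11}$$

Here, $\xi_1:=\theta-\alpha x$, $\xi_2:=1-\theta-(1-\alpha)x$, and $X(\theta):=\min\big(\frac\theta\alpha,\frac{1-\theta}{1-\alpha}\big)$.

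For $g=\mathcal Tf$, we have $g(1)=0$ and

$$\begin{bmatrix}g'(1-(1-\alpha)x)\\g(\alpha x)\end{bmatrix}=\tau e^{-\gamma x}\begin{bmatrix}-a_2&0\\0&1\end{bmatrix}f(x)+\int_0^x\mathsf L(x,x')f(x')\,dx',\tag{12}$$

with a smooth real kernel $\mathsf L$. This is a Volterra equation of the second kind, so $\mathcal T$ is an isomorphism onto $\mathcal G$. The gain $\kappa_*:=-\mathcal T^{-1}g_0$ is smooth, real and nonzero, and $D_0=1+\hat g_0$.

To solve $(s-\mathcal A+\kappa\mathcal C)\varphi=f$, replace $f$ by $f-\kappa\varphi^c(0)$. The boundary condition becomes $D_\kappa\varphi^c(0)=\widehat{\mathcal Tf}$. This proves item 1 and shows that the resolvent has norm at most

$$C_\kappa\,e^{C|\operatorname{Re}s|}\big(1+1/|D_\kappa(\zeta)|\big).\tag{13}$$

As in [1], integration by parts gives

$$\operatorname{Re}\langle\varphi,(\mathcal A-\kappa\mathcal C)\varphi\rangle\le-\tfrac{u_2}2|\mathcal C\varphi|^2+|\kappa|_{\mathcal H}|\varphi|_{\mathcal H}|\mathcal C\varphi|+C|\varphi|_{\mathcal H}^2\le C_\kappa|\varphi|_{\mathcal H}^2.$$

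Large real $s$ belong to the resolvent set, so the Lumer–Phillips theorem yields a semigroup. If $D_\kappa\ne0$ on $\operatorname{Re}\zeta\ge-\ell$, the resolvent is bounded on $\operatorname{Re}s\ge-\lambda_o$, by (13) on a vertical strip and by dissipativity to its right. The Gearhart–Prüss theorem [16] states that, in a Hilbert space, such a bound implies Property 1. Conversely, an eigenvalue with $\operatorname{Re}s>-\lambda_o$ contradicts Property 1. This proves item 2.

If $D_\kappa$ has no zero, it is the exponential of an affine function, being of exponential type. Since it tends to $1$ at $+\infty$, it equals $1$, so $\kappa=\kappa_*$. Finite-time convergence excludes eigenvalues, and hence also forces $\kappa=\kappa_*$. Conversely, for $\kappa=\kappa_*$, solutions are square integrable in time. By (13), their Laplace transforms are entire and of a fixed exponential type. The Paley–Wiener theorem shows that they vanish after a fixed time. ∎

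We also need the sharp constant relating $f$ and $\mathcal Tf$.

**Lemma 6.** Let $c_*:=\sqrt{u_2/\tau}$ and $g=\mathcal Tf$. For large $\ell$,

$$c_*|e^{-\ell\theta}g|_{L^2}\le(1+C\ell^{-1/2})|f|_{\mathcal H}.\tag{14}$$

If $f=\kappa-\kappa_*$ with $\kappa\in\mathcal V_\mu$, then $g\in H^1(0,1)$ and, for $j\in\{1,2\}$ and $0<\delta<\alpha$,

$$|f|_{\mathcal H}\le(c_*+C\sqrt\delta)|g|_{L^2}+C_\delta|(\theta^jg)'|_{L^2}.\tag{15}$$

*Proof.* After multiplication by $e^{-\ell\theta}$, the first term of (11) has norm at most $\tau\sqrt\alpha|f|_{\mathcal H}=|f|_{\mathcal H}/c_*$. The second term is bounded pointwise by $C|f|_{\mathcal H}$. This gives (14).

A gain $\kappa\in\mathcal V_\mu$ is smooth with $\kappa^c(1)=0$, so $g=g_0+\mathcal T\kappa$ has no jump at $\alpha$. Inverting (12) gives $|\mathcal T^{-1}(g\mathbf 1_{\theta<\delta})|_{\mathcal H}\le(c_*+C\sqrt\delta)|g|_{L^2}$. Since $g(1)=0$, the $\mathcal G$-norm of $g\mathbf 1_{\theta>\delta}$ is at most $C_\delta|(\theta^jg)'|_{L^2}$. ∎

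### C. Proof of Lemma 2

We have $g_0(0)=-b^2$, $g_0(1)=0$, $g_0'(1)=b^2$, and $g_0''(1)=b^4$. Integration by parts gives, for $|\zeta|\ge1$,

$$D_0=1-\frac{b^2}\zeta+v\Big(1+\frac{b^2}\zeta\Big)+O\Big(\frac{1+|v|}{|\zeta|^2}\Big),\qquad v:=-\frac{b^2e^{-\zeta}}{\zeta^2}.\tag{16}$$

It also gives, for real $y$,

$$|\hat g_0(iy)|\le\frac C{1+|y|},\qquad|\hat g_0'(iy)|+|\hat g_0''(iy)|\le\frac C{1+y^2}.\tag{17}$$

Let $\Omega:=2\pi(n+1)$ be large, and consider the square with vertices $\pm\Omega\pm i\Omega$. We have $\operatorname{Re}v\ge0$ on its horizontal sides, while $v$ is small on the right side and large on the left side. The argument of $1+v$ changes by $-\pi+o(1)$ along the bottom, right and top sides together, and by $2\Omega-\pi+o(1)$ along the left side. By (16), $D_0$ has the same winding number. It therefore has $2n+1$ zeros in the square.

Moreover,

$$|D_0|\ge c(1+|v|)\tag{18}$$

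on the boundary of the square and on the strips $|\operatorname{Im}\zeta\mp\Omega|\le1$. For the strips, note that $\frac12\le|v|\le2$ implies $\operatorname{Re}\zeta=O(\ln\Omega)$, and hence $|\arg v|\le1+o(1)$.

At a large zero, $v=-1+O(1/|\zeta|)$, so $\operatorname{Re}\zeta=O(\ln|\zeta|)$. Hence one conjugate pair lies between consecutive squares, and taking arguments gives the first formula in (3). Since $\operatorname{Re}(1/\zeta_j)=O(j^{-2}\ln j)$, (16) gives $|v(\zeta_j)|=1+O(j^{-2}\ln j)$, which yields the second formula. In particular, $\operatorname{Re}\zeta_j$ is eventually strictly decreasing.

The resolvent of $\mathcal A$ is compact. Let $\mathcal V$ be a finite sum of generalized eigenspaces, with monic characteristic polynomial $Q_{\mathcal V}$ in the variable $\zeta$. The map

$$\kappa\mapsto Q_{\mathcal V}\,\mathcal C(s-\mathcal A)^{-1}\kappa$$

sends $\mathcal V$ into the polynomials of degree less than $\dim\mathcal V$. It is injective because $\mathcal T$ is, and hence bijective.

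Applied to a single eigenvalue, this shows that its algebraic multiplicity is at most its order as a zero of $D_0$. The reverse inequality holds because $\mathcal C(s-\mathcal A)^{-1}\kappa_*=1/D_0-1$ has a pole of that order. This proves the dimension counts, the equivalence of items 1 and 2, and the last assertion.

Item 2 clearly implies item 3. Conversely, under item 3, $QD_\kappa/D_0$ is entire. By (18), it grows at most polynomially on the squares, so it is a polynomial. It is monic of degree $N$ because $D_\kappa/D_0\to1$ at $+\infty$. ∎

### D. Proof of Theorem 1

In Steps 1–4, we assume $N\le\frac3{2\pi\beta}q\ln q$, fix $k$, and let $\Omega:=\pi(N+1)$. We will use parameters $\rho=N/q+o(1)$. For any such $\rho$,

$$\rho\le C\ell,\qquad e^{\pi\beta\rho/2}\le C\omega^{3/4},\qquad\Delta=(1+o(1))\,c_*\sqrt\omega\,\epsilon_\rho.\tag{19}$$

Recall also that $\ell=2\ln(\omega/b)$.

**Step 1: Lower bound.** Let $\kappa\in\mathcal V_\mu$ ensure Property 1. Write $D_\kappa=1+\hat g$ and $F:=D_\kappa/D_0=P/Q$. Set

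$$\rho:=\frac\Omega\omega,\qquad z:=\frac{\ell-\zeta}\omega,\qquad h:=\frac{4\ell}\omega,$$

$$\epsilon^2:=\frac1{2\pi}\int_{\mathbb R}|\hat g(\ell-i\omega\xi)|^2d\xi=\frac1\omega|e^{-\ell\theta}g|_{L^2}^2.$$

By (14) and (19), it suffices to prove $\epsilon\ge(1-o(1))\epsilon_\rho$. We may thus assume $\epsilon\le\rho^{-2}$.

In the $z$-plane, let $L$ be the polygonal path through $-i\rho$, $h-i\rho$, $h+i\rho$, $i\rho$. Let $L'$ consist of the two rays $\{i\xi:|\xi|\ge\rho\}$, oriented upward. By (3), the poles of $F$ satisfy $|\operatorname{Im}\zeta|<\Omega$ and $\operatorname{Re}\zeta>-3\ell$, so they lie to the left of $L\cup L'$. With $\Theta:=\Phi^2M_+/z^2$, Cauchy's theorem for $(1-F)\Theta$ to the right of this path gives

$$\int_L\Theta\,dz=\int_LF\Theta\,dz+\int_{L'}(F-1)\Theta\,dz.\tag{20}$$

*The left-hand side.* The integral of $\Phi^2(M_+-e^{\beta z})/z^2$ can be moved to $[-i\rho,i\rho]$, where it is $O(\rho^{-4/3})$ by (9). The integral of $\Phi^2e^{\beta z}/z^2$ can be extended to $L\cup L'$ at a cost $O(\rho^{-3})$. By (7),

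$$\Phi^2e^{\beta z}/z^2=\Phi(z)\Phi(-z)+(z+d)\Phi(z)/z^2.$$

The last term integrates to zero, by closing the path to the right. Hence

$$\frac1{2\pi i}\int_L\Theta\,dz=\frac1{2\pi}\int_{\mathbb R}|\Phi(i\xi)|^2d\xi+o(1/\rho).\tag{21}$$

*The integral of $F\Theta$.* On the horizontal sides of $L$, we have $|D_\kappa|\le1+e^{4\ell}\sqrt\omega\,\epsilon\le C\omega^9$ and $|M_+|\le Ch^{10}\omega^{3/4}$. Also, $|D_0|\ge c$ there, by (18). These sides contribute $O(1/\omega)$.

On the vertical side, $\zeta=-3\ell-i\omega\xi$ and $|v|=e^{2\ell}\omega^2/|\zeta|^2\ge|\zeta|$. Lemma 3, (16), and $|\zeta|\le\omega|z|$ give

$$|F|\le|z|^2\,(1+C/|\zeta|)\,\big(1+|\hat g(\ell-i\omega\xi)|\big).$$

Next, $|M_+'|\le C$ on the rectangle $[0,h]+i[-\rho,\rho]$. Indeed, $|M_+'|$ is at most $C|1+w^2|^9$ times the modulus of the exponential factor in $M_+$. By (8), this factor is bounded where $|1+w^2|\ge h$, and by (19) it is at most $C\omega^{3/4}$ elsewhere. Thus $(\Phi^2M_+)(h+i\xi)=(\Phi^2M_+)(i\xi)+O(h)$.

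The terms containing $\hat g$ contribute $O(\epsilon)$, by the Cauchy–Schwarz inequality. The remaining terms containing $h$ or $1/|\zeta|$ contribute $O(\ell^2/\omega)$. Using (9) and $|\xi\Phi(i\xi)|\le2$, we obtain

$$\frac1{2\pi}\Big|\int_LF\Theta\,dz\Big|\le\frac1{2\pi}\int_{-\rho}^\rho|\Phi(i\xi)|^2d\xi+\frac8{\pi k\rho}+o(1/\rho).\tag{22}$$

*The rays.* On $L'$, $F-1=(\hat g-\hat g_0)/D_0$ and $|\hat g_0|\le C/(\omega|\xi|)$. Hence $\|F-1\|_\rho\le(1+o(1))\epsilon+C/\omega$. Also, $\|\Theta\|_\rho=(1+o(1))\|z^{-4}M_+\|_\rho$.

The main terms of (21) and (22) differ by $\|\Phi\|_\rho^2=(1+o(1))/(\pi\rho)$. Therefore, (20) and (10) yield

$$1-\frac8k-o(1)\le(1+o(1))\,I_k^+\,\frac{\epsilon+C/\omega}{\epsilon_\rho}.$$

By (19), $\omega\epsilon_\rho\to\infty$. Letting $\lambda_o\to\infty$ and then $k\to\infty$ proves $\Gamma_*\ge(1-o(1))\Delta$.

**Step 2: Construction of a gain.** We now set

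$$\omega_1:=\omega\big(1+(N/q)^{-7/6}\big),\qquad\rho:=\frac\Omega{\omega_1},\qquad z:=-\frac\zeta{\omega_1},\qquad G(z):=\frac{z+d}{\Phi(z)}M_-(z).$$

We still have $\rho=N/q+o(1)$, and $(\omega/\omega_1)^2\le1-\rho^{-7/6}$.

By (7), $|1-e^{-\beta z}(z+d)/\Phi(z)|=|z|^2$ on the imaginary axis. Together with (9), this gives

$$|1-G(z)|\le(1+C\rho^{-4/3})|z|^2\tag{23}$$

on $[-i\rho,i\rho]$. On the rest of the axis, $|G|\le1$, so (23) holds there too. The maximum principle for $(1-G)/z^2$ extends (23) to $\operatorname{Re}z\ge0$.

For $t_0,t_1\in[-1,1]$ to be chosen, let

$$W(\zeta):=(1+t_0+t_1z)\,G(z).$$

In the $\zeta$-plane, let $\Sigma$ be the union of the half-strip $\{\operatorname{Re}\zeta\le0,\ |\operatorname{Im}\zeta|<\Omega\}$ and the open triangle with vertices $\pm i\Omega$ and $\delta_0\omega_1$. The zeros of $D_0$ in $\Sigma$ are exactly the $\zeta_j$ with $|j|\le n$. On the triangle, $\operatorname{Re}\arctan w=O(1/\rho)$ by (8). Hence, on $\Sigma':=\Sigma\cup\{\operatorname{Re}\zeta<0\}$, the function $W$ is analytic and

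$$|W|\le C\rho^3\,|1+w^2|^{10}(1+|w|)^{-30},\qquad w=-\zeta/\Omega.\tag{24}$$

Define $F$ as $1$ plus the sum of the principal parts of $W/D_0$ in $\Sigma$. By Lemma 2, there is a real gain $\kappa\in\mathcal V_\mu$ with $D_\kappa=D_0F=1+\hat g$.

Apply the residue theorem to $W/D_0$ on $\Sigma$, and Cauchy's formula to $W$ on $\Sigma'$. Off the contours, this gives

$$F=1+U+E+\mathbf 1_\Sigma\,W/D_0-\mathbf 1_{\Sigma'}\,W,\tag{25}$$

where $\partial\Sigma$ is positively oriented and

$$U(\zeta):=-\frac1{2\pi}\int_{|y|>\Omega}\frac{W(iy)}{\zeta-iy}\,dy,\qquad E(\zeta):=\frac1{2\pi i}\int_{\partial\Sigma}\Big(\frac1{D_0(\eta)}-\mathbf 1_{\operatorname{Re}\eta>0}\Big)\frac{W(\eta)}{\zeta-\eta}\,d\eta.$$

*Bounds on $U$.* The function $W_o(y):=W(iy)\mathbf 1_{|y|>\Omega}$ is of class $C^2$, thanks to the factor $(1+w^2)^{10}$. It satisfies

$$|W_o^{(j)}(y)|\le\rho^C\epsilon_\rho\,\omega^{-j}(\Omega/|y|)^{10},\qquad j\le2.\tag{26}$$

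Write $W_o(y)=\int_{\mathbb R}\check W(\theta)e^{-iy\theta}d\theta$. Then $U=-\int_0^\infty\check We^{-\zeta\theta}d\theta$ for $\operatorname{Re}\zeta>0$, and $U=\int_{-\infty}^0\check We^{-\zeta\theta}d\theta$ for $\operatorname{Re}\zeta<0$. Consequently,

$$|U|\le|\check W|_{L^1}\le C\big(|W_o|_{L^2}|W_o'|_{L^2}\big)^{1/2}\le\rho^C\epsilon_\rho.$$

By Plancherel's theorem, the boundary values of $U$ from the right satisfy

$$|U|_{L^2}\le|W_o|_{L^2},\qquad|U'|_{L^2}\le|W_o'|_{L^2},\qquad|yU''|_{L^2}\le|yW_o''|_{L^2}.\tag{27}$$

The last inequality uses that $\theta^2\check W$ vanishes at $0$.

*Bounds on $E$.* Let $r$ be the distance from $\eta$ to $\{\pm i\Omega\}$. By (16), (18) and (24), the density in $E$ is at most

- $C\rho^3(r/\Omega)^{10}/\omega$ on the two slanted sides of $\Sigma$,
- $C\rho^3(r/\Omega)^{10}\min(1,|\eta|^2e^{-r})$ on the two horizontal sides.

For imaginary $\zeta$, we have $|\zeta-\eta|\ge cr/\rho$, and also $|\zeta-\eta|\ge|\zeta|/2$ if $|\zeta|\ge2\Omega$. Hence

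$$|E^{(j)}(iy)|\le\ell^C(\omega+|y|)^{-1-j},\qquad j\le2.\tag{28}$$

Likewise, $|E|\le\ell^C/\omega$ on the disc $|z|\le\delta_0/2$ and on the line $\operatorname{Re}\zeta=-\ell$. Near the points where this line crosses $\partial\Sigma$, we first push the contour to distance $1/2$ from $\zeta$, as (18) allows.

*Choice of $t_0,t_1$.* Let $\nu:=\epsilon_\rho+\omega^{-1/2}$, so that $\rho^C\nu\to0$ for every fixed $C$. We have shown that $|U|+|E|\le\rho^C\nu$ on the disc and on the line. By Cauchy's estimates, the real affine map

$$(t_0,t_1)\mapsto\big(U+E,\ \partial_z(U+E)\big)\big|_{z=0}$$

sends $[-1,1]^2$ into itself. We choose a fixed point. It satisfies $|t_0|+|t_1|\le\rho^C\nu$.

**Step 3: The gain ensures Property 1.** Let $H:=1-W+U+E$. The difference

$$H-(1-G)=U+E-(t_0+t_1z)G$$

is bounded by $\rho^C\nu$ on the disc and on the line. It vanishes to second order at $z=0$, because $G=1+O(z^2)$. By Schwarz's lemma, (23) and (24), on the line $\operatorname{Re}\zeta=-\ell$ we have

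$$|H|\le(1+C\rho^{-4/3})|z|^2,\qquad|H|\le\rho^C|z|.$$

On this line, $|1+b^2/\zeta|\le1$ and $|v|=(\omega/\omega_1)^2|z|^{-2}$. Hence (16) gives

$$|\hat g_0|\le(1+C\ell^{-2})(1-\rho^{-7/6})|z|^{-2}+C/|\zeta|.$$

Finally, (25) reads there

$$\hat g=\hat g_0H+U+E-W\mathbf 1_{|\operatorname{Im}\zeta|>\Omega}.$$

The last term is at most $\rho^Ce^{-\pi\beta\rho/4}$, by (8). Since $\rho\le C\ell$, we conclude that

$$|\hat g|\le1-\rho^{-7/6}+C\rho^{-4/3}<1$$

on the line. By the maximum principle, $D_\kappa$ has no zero in $\operatorname{Re}\zeta\ge-\ell$, and Lemma 1 gives Property 1.

**Step 4: Norm of the gain.** On the imaginary axis, (25) gives

$$\hat g=\hat g_0(1-W_i)+D_0(U+E),\qquad W_i(y):=W(iy)\mathbf 1_{|y|<\Omega},$$

with boundary values of $U$ from the right. The function $W_i$ is of class $C^2$, and

$$|W_i^{(j)}|\le\rho^C\omega^{-j}\quad(j\le2),\qquad|1-W_i(y)|\le\rho^C\big(\nu+\min(1,|y|/\omega)\big).$$

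By (26)–(28), each of

$$\frac{1-W_i+U}{1+|y|},\qquad E,\qquad W_i',\qquad W_i'',\qquad(U+E)',\qquad y(U+E)''$$

has $L^2(dy)$ norm at most $\ell^C\nu$. Leibniz's rule and (17) then yield

$$|\hat g-U|_{L^2}+|y\,\hat g''|_{L^2}\le\ell^C\nu=o(\sqrt\omega\,\epsilon_\rho),$$

where the last equality follows from (19).

By Lemma 4 and (10), $|W_o|_{L^2}/\sqrt{2\pi}=(1+o(1))I_k^-\sqrt\omega\,\epsilon_\rho$. Since $\theta^2g$ vanishes at $0$ and $1$, Plancherel's theorem and (27) give

$$|g|_{L^2}\le(1+o(1))I_k^-\sqrt\omega\,\epsilon_\rho,\qquad|(\theta^2g)'|_{L^2}=o(\sqrt\omega\,\epsilon_\rho).$$

Apply (15) with $j=2$, and let successively $\lambda_o\to\infty$, $\delta\to0$, and $k\to\infty$. This gives $\Gamma_*\le(1+o(1))\Delta$, using real gains, and proves (5).

**Step 5: Conclusion.** At the upper end of the range of (5), $\Delta=q^{-1/4+o(1)}$. By monotonicity, both $\Gamma_*$ and $\Delta$ tend to zero for larger $N$.

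Consider a bounded sequence of gains ensuring Property 1 with $\lambda_o\to\infty$. If a subsequence converges weakly to $\kappa_\infty$, its functions $D_\kappa$ converge locally uniformly to $D_{\kappa_\infty}\not\equiv0$. By Hurwitz's theorem, $D_{\kappa_\infty}$ has no zero, so $\kappa_\infty=\kappa_*$. The whole sequence thus converges weakly to $\kappa_*$, and

$$|\kappa|_{\mathcal H}^2=(1+o(1))\big(|\kappa_*|_{\mathcal H}^2+|\kappa-\kappa_*|_{\mathcal H}^2\big).$$

This relation is trivial when $|\kappa|_{\mathcal H}\to\infty$. By passing to subsequences, it holds uniformly over all gains ensuring Property 1. Taking infima gives (4). ∎

### E. Proof of Theorem 2

By Theorem 1, there is $\rho_0$ such that $\Gamma\asymp1+\Delta$ for $N/q\ge\rho_0$ and large $\lambda_o$. For $1\le N/q\le\rho_0+1$, we have $\Delta\asymp\sqrt q$, and monotonicity gives $\Gamma\ge c\sqrt q$. It remains to show that the gain (6) ensures Property 1 and has norm $O(\sqrt n)$.

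Let $D=1+\hat g$ be its function $D_\kappa$, and put $\eta_j:=\zeta_j$ for $|j|>n$. The zeros of $D$ are the $\eta_j$. They lie in $\operatorname{Re}\zeta<-\ell$, so Property 1 holds. By (3), uniformly in $j$,

$$\eta_j=2\pi ij-\ell+\psi(j/n)+O(\ell/n),\qquad\psi(x):=\begin{cases}i\pi x,&|x|\le1,\\ i\pi\operatorname{sgn}x-2\ln|x|,&|x|>1.\end{cases}$$

*High frequencies.* By (3),

$$\sum_{|j|\le n}|\eta_j-\zeta_j|\le C\sum_{|j|\le n}\ln\frac{4n}{1+|j|}\le Cn.$$

Using $D=D_0P/Q$ and (17), we obtain

$$|(D'/D)(iy)|\le Cn/y^2\qquad\text{for }|y|\ge4\pi n.\tag{29}$$

*Low frequencies.* Let $|y|\le4\pi n$. Choose an integer $j_0$ nearest to $y/(2\pi)$, and set

$$\eta:=-\ell+\psi(j_0/n),\qquad j_1:=1+\big||j_0|-n\big|.$$

The Hadamard factorizations of $D$ and $1-e^{\eta-\zeta}$ give

$$\frac{D'}D(\zeta)=\frac1{e^{\zeta-\eta}-1}+\sum_{j\in\mathbb Z}\Big(\frac1{\zeta-\eta_j}-\frac1{\zeta-\eta-2\pi ij}\Big).$$

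The series converges absolutely. There is no additive constant, since both sides tend to zero as $\zeta\to+\infty$.

At $\zeta=iy$, the first term is $O(e^{-\ell})=O(n^{-2})$. The term of index $j_0+j$ in the series equals $\delta_j/w_j^2+O(|\delta_j|^2/|w_j|^3)$, where

$$w_j:=iy-\eta-2\pi i(j_0+j),\qquad\delta_j=\psi\Big(\frac{j_0+j}n\Big)-\psi\Big(\frac{j_0}n\Big)+O\Big(\frac\ell n\Big).$$

Here, $w_0=\ell+O(1)$ and $|w_j|\asymp\ell+|j|$, and the increment of $\psi$ is at most $C\ln(1+|j|/n)$. We sum the contributions as follows.

- The errors $O(\ell/n)$ and the quadratic remainders contribute $O(1/n)$.
- The increments with $|j|\ge j_1$ contribute $O(n^{-1}\ln(4n/j_1))$.
- For $0<|j|<j_1$, the increment is $\psi'(j_0/n)\,j/n+O(j^2/n^2)$. We pair $j$ with $-j$ and use $|j(w_j^{-2}-w_{-j}^{-2})|\le C\ell j^2/(\ell+|j|)^4$. These terms contribute $O(1/n)$.

Therefore,

$$|(D'/D)(iy)|\le\frac Cn\ln\frac{4n}{j_1}\qquad\text{for }|y|\le4\pi n.\tag{30}$$

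Integrating (29) and (30) from $\pm i\infty$, where $D$ tends to $1$, gives $|D(iy)-1|\le C\min(1,n/|y|)$. Since $\sum_{j=1}^{n+1}\ln^2(4n/j)\le Cn$, it follows that

$$2\pi\big(|g|_{L^2}^2+|(\theta g)'|_{L^2}^2\big)=\int_{\mathbb R}\big(|D(iy)-1|^2+y^2|D'(iy)|^2\big)dy\le Cn.$$

We conclude by (15) with $j=1$. ∎

### F. Proof of Proposition 1

Kalman's return-difference inequality [17] states that a Riccati gain satisfies $|1+\mathsf C(iy-\mathsf A)^{-1}\mathsf K|\ge1$ for real $y$. Hence, with $F:=D_\kappa/D_0$, the rational function $1/F$ is analytic and bounded by $1$ in $\operatorname{Re}\zeta>-\ell$. It vanishes at every $\zeta_j$ in this half-plane.

Fix $\Lambda>0$. For $|j|\le\Lambda\ell$, (3) gives $\zeta_j=2\pi ij+O(\ln\ell)$. Dividing $1/F$ by the corresponding Blaschke factors, we obtain

$$\ln|F(\ell)|\ge\sum_{|j|\le\Lambda\ell}\ln\frac{|3\ell+\bar\zeta_j|}{|\ell-\zeta_j|}=\frac\ell{4\pi}\int_{-2\pi\Lambda}^{2\pi\Lambda}\ln\frac{9+t^2}{1+t^2}\,dt+o(\ell).$$

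The integral over $\mathbb R$ equals $4\pi$. As $\Lambda$ is arbitrary, $|F(\ell)|\ge e^{(1-o(1))\ell}=q^{2-o(1)}$. On the other hand,

$$|F(\ell)-1|=\frac{|\widehat{\mathcal T\kappa}(\ell)|}{|D_0(\ell)|}\le C|\kappa|_{\mathcal H},$$

which completes the proof. ∎
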